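# A RICCATI SHIFT FOR GLOBAL CONVERGENCE OF TRIANGULAR HANKEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that triangular gradient training on complete Hankel blocks converges to a minimal exact recurrent realization, which is the main theorem of Anonymous (2027). The difficulty in that theorem is that the state Gram matrix tends to a singular limit. Adding one constant matrix to the Gram matrix removes the singularity: the sum solves a Riccati equation with a positive definite target, and a single formula gives its limit and its exponential rate. Convergence of the state factor, decoder, and transitions then reduces to scalar linear differential equations. The proof needs no Łojasiewicz theorem, Schur-complement asymptotics, or local stability analysis. It also covers rectangular state factors, works under a necessary and sufficient initialization condition, and gives an explicit convergence exponent.

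## 1 INTRODUCTION

A sequence function of Hankel rank $r$ is computed by a linear recurrent model with $r$ states, and by no smaller one (Carlyle & Paz, 1971; Fliess, 1974). Spectral methods recover such a model from finitely many scores (Balle et al., 2012). Anonymous (2027, Theorem 9) shows that a triangular gradient flow also recovers it, starting from any invertible state matrix and arbitrary auxiliary parameters. In the overparameterized case the state matrix loses rank in the limit, and much of the proof is spent controlling this degeneration. Can a change of variables make that work unnecessary?

The state equation is the gradient flow of symmetric matrix factorization, whose Gram matrix solves a Riccati equation (Tarmoun et al., 2021; Min & Vidal, 2025). For a positive definite target, inverting the Gram matrix settles convergence immediately (Ye & Du, 2021, Appendix B). Here the target is generally indefinite, and the inverse diverges. Mohammadi et al. (2024) treat arbitrary symmetric targets through three coupled block variables, one of which is a Schur complement. They obtain convergence of the state factor and identify the initialization condition that we use below. These works do not treat the decoder or the transitions.

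The only proof of the full theorem known to us is that of Anonymous (2027), which has four analytic stages. It finds the Gram limit through Schur-complement and block-inverse asymptotics (Proposition 17). It obtains convergence of the factor from the Łojasiewicz theorem (Theorem 5). It derives a rate by linearizing near the limit (Proposition 18). Finally, it applies a stable–center tracking result to the vectorized downstream equations (Lemma 19).

We replace these four stages by two. **First**, we shift the Gram matrix by the negative part of the target. This gives exactly the positive definite case, so global existence, the Gram limit, and the rate follow together (Proposition 4). **Second**, one scalar argument gives convergence of all three parameter groups (Lemma 8). It is a shorter relative of the original tracking lemma. Because it requires semidefiniteness only of the limiting coefficient, it applies to the state factor too, which removes the need for the Łojasiewicz theorem.

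Both tools have classical origins. Subtracting a stationary solution of a Riccati equation and then inverting is standard, and Nguyen & Gajic (2010) make the analogous choice of the anti-stabilizing solution in optimal control. Lemma 8 is an elementary instance of asymptotic integration in the spirit of Levinson (1948). Our contribution is the reduction of the cascade theorem to these two calculations. The dynamics, their targets, the level-by-level order of the argument, and the closing algebra come from Anonymous (2027). None of the cited results is assumed in our proofs.

## 2 FINITE HANKEL COORDINATES

Let $\mathcal A^*$ be the set of words over a finite alphabet $\mathcal A$, with empty word $\epsilon$. Consider $f:\mathcal A^*\to\mathbb R$ whose infinite Hankel matrix $(f(uv))_{u,v\in\mathcal A^*}$ has finite rank $r\ge1$. An *exact realization of dimension $d$* consists of a row $\alpha$, matrices $M_x\in\mathbb R^{d\times d}$, and a column $c$ such that $f(x_1\cdots x_L)=\alpha M_{x_1}\cdots M_{x_L}c$ for all words, including $\epsilon$.

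Fix prefixes $u_1,\dots,u_m$ and suffixes $v_1,\dots,v_p$ with $u_{i_\epsilon}=v_{j_\epsilon}=\epsilon$. The data are the blocks $H=(f(u_iv_j))_{ij}$ and $H_x=(f(u_ixv_j))_{ij}$ for $x\in\mathcal A$.

**Assumption 1 (Complete block).** $\operatorname{rank}H=r$.

Take a compact singular value decomposition $H=P\Sigma Q^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and put $\Pi=PP^\top$. Define row vectors $g(u)$, $z(u)$ and matrices $B_x$ by
$$g(u)=(f(uv_1),\dots,f(uv_p)),\qquad z(u)=g(u)Q,\qquad B_x=\Sigma^{-1}P^\top H_xQ.$$

**Proposition 2 (Spectral realization).** *Under Assumption 1, every word $u$ and symbol $x$ satisfy*
$$g(u)=z(u)Q^\top,\qquad z(ux)=z(u)B_x,\qquad H_x=P\Sigma B_xQ^\top .$$
*No exact realization has dimension less than $r$.*

This is the usual spectral construction. Appendix A proves it through the familiar skeleton identity for low-rank matrices (see Hamm, 2022).

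## 3 STATE FORMATION BY A RICCATI SHIFT

Fix $0<\lambda<\sigma_r^2$ and set
$$G=HH^\top,\qquad \beta_j=\sigma_j^2-\lambda,\qquad \Lambda=\operatorname{diag}(\sqrt{\beta_1},\dots,\sqrt{\beta_r}),\qquad T=\Sigma^{-1}\Lambda .$$
The state factor $W\in\mathbb R^{m\times n}$ evolves by
$$\dot W=(G-\lambda I-X)W,\qquad X=WW^\top. \tag{1}$$

**Assumption 3 (Initialization).** $\operatorname{rank}(P^\top W(0))=r$.

Anonymous (2027) takes $n=m$ and $W(0)$ invertible, which is a special case.

Split the target into its positive and negative parts:
$$G-\lambda I=X_\star-N,\qquad X_\star=P\Lambda^2P^\top,\qquad N=\lambda(I-\Pi).$$
Then $X_\star N=NX_\star=0$, and the absolute value of the target is
$$D=X_\star+N\succeq\delta I,\qquad \delta=\min\{\lambda,\beta_r\}>0 .$$
The key observation is that $X+N$ obeys the same Riccati equation as $X$, with the target $G-\lambda I$ replaced by $D$.

**Proposition 4 (Shifted Gram formula).** *Under Assumptions 1 and 3, equation (1) has a unique solution on $[0,\infty)$, and*
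$$(X(t)+N)^{-1}=D^{-1}+e^{-tD}\big[(X(0)+N)^{-1}-D^{-1}\big]e^{-tD}. \tag{2}$$
*In particular, $X(t)=X_\star+O(e^{-2\delta t})$.*

Appendix B contains the proof. Throughout, implied constants may depend on the data, the parameters, and the initial values, but not on $t$.

## 4 TRIANGULAR CASCADE FORMATION

### 4.1 CASCADE DYNAMICS

Let $\eta_d,\eta_a>0$. Concurrently with (1), the auxiliary matrices $\Gamma\in\mathbb R^{m\times p}$ and $\Omega_x\in\mathbb R^{m\times m}$ follow
$$\dot\Gamma=-\eta_dX(X\Gamma-H), \tag{3}$$
$$\dot\Omega_x=-\eta_aX(X\Omega_xR-H_x)R^\top,\qquad R=X\Gamma. \tag{4}$$
They determine the decoder $C=W^\top\Gamma$ and the transitions $A_x=W^\top\Omega_xW$. Their targets are
$$\Gamma_\star=P\Lambda^{-2}\Sigma Q^\top,\qquad \Omega_x^\star=P\Lambda^{-2}\Sigma B_x\Sigma^{-1}P^\top .$$
Multiplying out and using Proposition 2 gives
$$X_\star\Gamma_\star=H,\qquad X_\star\Omega_x^\star H=H_x. \tag{5}$$

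### 4.2 GLOBAL CONVERGENCE AND MINIMALITY

Put $\gamma_\star=\min\{\lambda,\,2\beta_r,\,\eta_d\beta_r^2,\,\eta_a\beta_r^2\sigma_r^2\}$.

**Theorem 5 (Global cascade formation).** *Let Assumptions 1 and 3 hold, and let $\Gamma(0)$ and all $\Omega_x(0)$ be arbitrary. Then (1), (3), and (4) have a unique solution on $[0,\infty)$, with the following properties.*

*(i) The matrices $W,\Gamma,\Omega_x$ converge to limits $W_\infty,\Gamma_\infty,\Omega_{x,\infty}$. The errors are $O(e^{-\gamma t})$ for every $0<\gamma<\gamma_\star$.*

*(ii) The matrix $J=\Lambda^{-1}P^\top W_\infty$ satisfies $JJ^\top=I_r$, and*
$$W_\infty=P\Lambda J,\qquad \Pi\Gamma_\infty=\Gamma_\star,\qquad \Pi\Omega_{x,\infty}\Pi=\Omega_x^\star .$$
*In particular, $W_\infty$ has rank $r$.*

*(iii) The data are fitted in the limit: $X\Gamma\to H$ and $X\Omega_xX\Gamma\to H_x$.*

*(iv) The decoder and transitions converge to*
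$$C_\infty=J^\top T^{-1}Q^\top,\qquad A_{x,\infty}=J^\top T^{-1}B_xTJ,$$
*which are independent of $\Gamma(0)$ and $\Omega_x(0)$.*

**Remark 6 (Scope).** For invertible $W(0)$, Theorem 5 contains Theorems 5 and 9 of Anonymous (2027). The number $\gamma_\star$ appears there as a local spectral gap (Theorem 20), whereas here it comes directly from the global argument. Assumption 3 cannot be weakened: if it fails, then $\|X\Gamma-H\|_{\rm op}\ge\sigma_r$ along the entire trajectory.

**Corollary 7 (Minimal exact realization).** *In the setting of Theorem 5, let $h(\epsilon)=e_{i_\epsilon}^\top W_\infty$ and $h(ux)=h(u)A_{x,\infty}$. Then every word $u$ satisfies*
$$h(u)=z(u)TJ,\qquad h(u)C_\infty=g(u),\qquad h(u)C_\infty e_{j_\epsilon}=f(u).$$
*The compressed triple $\big(h(\epsilon)J^\top,\{JA_{x,\infty}J^\top\}_x,JC_\infty e_{j_\epsilon}\big)$ is an exact realization of the minimal dimension $r$.*

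This recovers Corollary 11 of Anonymous (2027). Appendix C proves the theorem, the corollary, and the necessity claim in the remark.

## 5 LIMITATIONS

Our argument concerns the continuous-time triangular flow. We do not revisit the separate results of Anonymous (2027) on positive feedback, switching, fixed steps, or perturbed blocks. The exponent in Theorem 5 is independent of the initialization, but the prefactor is not.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain all proofs. They use only linear algebra and the basic existence, uniqueness, and continuation theorems for ordinary differential equations.

## A PROOFS FOR FINITE HANKEL COORDINATES

*Proof of Proposition 2.* For words $u,v$, let $k(v)$ be the column $(f(u_iv))_i$. The bordered matrix
$$\begin{bmatrix}H&k(v)\\ g(u)&f(uv)\end{bmatrix}$$
is formed from rows and columns of the infinite Hankel matrix, so its rank is at most $r=\operatorname{rank}H$. Its last column is therefore a combination of the other columns, and likewise for its last row. Thus $k(v)=Hs$, $f(uv)=g(u)s$, and $g(u)=\ell H$ for some column $s$ and row $\ell$. With $H^\dagger=Q\Sigma^{-1}P^\top$, this gives
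$$g(u)H^\dagger k(v)=\ell HH^\dagger Hs=\ell Hs=f(uv).$$

Taking $v=xv_j$ for each $j$ yields $g(ux)=g(u)H^\dagger H_x$, and right multiplication by $Q$ gives $z(ux)=z(u)B_x$. From $g(u)=\ell H$ we get $g(u)=g(u)QQ^\top=z(u)Q^\top$. The rows $g(u_ix)$ and columns $k(xv_j)$ of $H_x$ lie in the row and column spaces of $H$, so $H_x=PP^\top H_xQQ^\top=P\Sigma B_xQ^\top$.

Finally, a $d$-dimensional realization writes $f(u_iv_j)$ as a row depending on $u_i$ times a column depending on $v_j$, both of length $d$. Hence $r=\operatorname{rank}H\le d$. □

## B PROOFS FOR STATE FORMATION

*Proof of Proposition 4.* The polynomial equation (1) has a unique maximal solution. Put $S=X+N$, so that $D-S=X_\star-X$. Since $X_\star N=NX_\star=0$,
$$\begin{aligned}
\dot S=\dot X&=(X_\star-N)X+X(X_\star-N)-2X^2\\
&=(X_\star-X)(X+N)+(X+N)(X_\star-X)\\
&=(D-S)S+S(D-S).
\end{aligned}\tag{6}$$

The matrix $S(0)$ is positive definite. Indeed, if
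$$v^\top S(0)v=\|W(0)^\top v\|^2+\lambda\|(I-\Pi)v\|^2$$
vanishes, then $v=Pa$ with $W(0)^\top Pa=0$, and Assumption 3 forces $a=0$.

Let $Y(t)$ denote the right side of (2). For all $t\ge0$,
$$Y=e^{-tD}S(0)^{-1}e^{-tD}+D^{-1}(I-e^{-2tD})\succ0,\qquad \dot Y=2I-DY-YD .$$
Hence $\frac{d}{dt}Y^{-1}=DY^{-1}+Y^{-1}D-2Y^{-2}$, so $Y^{-1}$ solves (6) with initial value $S(0)$. By uniqueness, $S=Y^{-1}$ as long as $W$ exists. The bound $\|W\|_F^2=\operatorname{tr}X\le\operatorname{tr}Y^{-1}$ then excludes blow-up in finite time, which proves global existence and (2).

Finally, $Y=D^{-1}+O(e^{-2\delta t})$, and inversion is smooth at $D^{-1}$. Therefore $X-X_\star=Y^{-1}-D=O(e^{-2\delta t})$. □

## C PROOFS FOR TRIANGULAR CASCADE FORMATION

**Lemma 8 (Exponentially small forcing).** *Let $K$ be a self-adjoint operator on a finite-dimensional Euclidean space, and let $\gamma>0$. Suppose that each eigenvalue of $K$ is either zero or greater than $\gamma$. If a $C^1$ curve $y$ satisfies*
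$$\|\dot y+Ky\|\le ce^{-\gamma t}(1+\|y\|)\qquad(t\ge0) \tag{7}$$
*for some constant $c$, then $y(t)=y_\infty+O(e^{-\gamma t})$ for some $y_\infty\in\ker K$.*

*Proof.* Let $\phi=1+\|y\|^2$. Since $K\succeq0$,
$$\dot\phi\le2ce^{-\gamma t}\|y\|(1+\|y\|)\le3ce^{-\gamma t}\phi ,$$
so $\phi\le\phi(0)e^{3c/\gamma}$. Thus $y$ is bounded, and its coordinates in an orthonormal eigenbasis of $K$ satisfy $\dot y_i+\kappa_iy_i=O(e^{-\gamma t})$, where $\kappa_i$ is the eigenvalue. If $\kappa_i=0$, integration over $[t,\infty)$ shows that $y_i$ converges with error $O(e^{-\gamma t})$. If $\kappa_i>\gamma$, integration of $\frac{d}{dt}(e^{\kappa_it}y_i)=O(e^{(\kappa_i-\gamma)t})$ over $[0,t]$ gives $y_i=O(e^{-\gamma t})$. □

*Proof of Theorem 5.* Proposition 4 gives $W$ on $[0,\infty)$. Equation (3), and after it equation (4), is then an inhomogeneous linear equation with continuous coefficients. Each therefore has a unique global solution.

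Fix $0<\gamma<\gamma_\star$. Since $\gamma_\star\le2\delta$, we have $X=X_\star+O(e^{-\gamma t})$. Using (5), rewrite the three equations as
$$\dot W+NW=(X_\star-X)W, \tag{8}$$
$$\dot\Gamma+\eta_dX_\star^2(\Gamma-\Gamma_\star)=\eta_d\big[(X_\star^2-X^2)\Gamma+(X-X_\star)H\big], \tag{9}$$
$$\dot\Omega_x+\eta_aX_\star^2(\Omega_x-\Omega_x^\star)G=\eta_a\big[(X_\star^2\Omega_xHH^\top-X^2\Omega_xRR^\top)+(XH_xR^\top-X_\star H_xH^\top)\big]. \tag{10}$$

Each left side has the form $\dot y+Ky$ on a matrix space, which we equip with the Frobenius inner product. The matrices $N$, $X_\star$, and $G$ are diagonal in any orthonormal basis of $\mathbb R^m$ extending the columns of $P$. In that basis each $K$ simply rescales matrix entries, so it is self-adjoint and its spectrum can be read off:

| Equation | $y$ | $Ky$ | Nonzero eigenvalues | Condition for $Ky=0$ |
|---|---|---|---|---|
| (8) | $W$ | $Ny$ | $\lambda$ (if $r<m$) | $\Pi y=y$ |
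| (9) | $\Gamma-\Gamma_\star$ | $\eta_dX_\star^2y$ | $\eta_d\beta_i^2$ | $\Pi y=0$ |
| (10) | $\Omega_x-\Omega_x^\star$ | $\eta_aX_\star^2yG$ | $\eta_a\beta_i^2\sigma_j^2$ | $\Pi y\Pi=0$ |

All these nonzero eigenvalues exceed $\gamma$.

The right sides of (8) and (9) obey the bound in (7), because $X=X_\star+O(e^{-\gamma t})$. By Lemma 8, $W$ and $\Gamma$ converge with error $O(e^{-\gamma t})$, and their limits satisfy $\Pi W_\infty=W_\infty$ and $\Pi\Gamma_\infty=\Gamma_\star$. Since $X_\star\Gamma_\infty=X_\star\Pi\Gamma_\infty=H$, it follows that
$$R=X\Gamma=H+O(e^{-\gamma t}).$$
Hence the right side of (10) also obeys the bound in (7). By Lemma 8 again, $\Omega_x$ converges at the same rate, with $\Pi\Omega_{x,\infty}\Pi=\Omega_x^\star$. This proves (i). It also proves (iii), because $X_\star=X_\star\Pi$ and $H=\Pi H$ give $X_\star\Omega_{x,\infty}H=X_\star\Omega_x^\star H=H_x$.

Next, $W_\infty=\Pi W_\infty=P\Lambda J$ and $JJ^\top=\Lambda^{-1}P^\top X_\star P\Lambda^{-1}=I_r$, which completes (ii). Using $P^\top=P^\top\Pi$, we obtain
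$$W_\infty^\top\Gamma_\infty=J^\top\Lambda P^\top\Gamma_\star=J^\top T^{-1}Q^\top,$$
$$W_\infty^\top\Omega_{x,\infty}W_\infty=J^\top\Lambda P^\top\Omega_x^\star P\Lambda J=J^\top T^{-1}B_xTJ .$$
The matrix $J$ is determined by (1), which involves neither $\Gamma$ nor $\Omega_x$. This proves (iv). □

*Proof of Corollary 7.* We have $W_\infty=P\Sigma TJ$, and row $i$ of $P\Sigma=HQ$ is $z(u_i)$. Thus $h(\epsilon)=z(\epsilon)TJ$. If $h(u)=z(u)TJ$, then $JJ^\top=I_r$ and Proposition 2 give
$$h(ux)=z(u)B_xTJ=z(ux)TJ,\qquad h(u)C_\infty=z(u)Q^\top=g(u).$$
Induction and $g(u)e_{j_\epsilon}=f(u)$ prove the three identities. The compressed triple equals $\big(z(\epsilon)T,\{T^{-1}B_xT\}_x,T^{-1}Q^\top e_{j_\epsilon}\big)$. Its score on $u$ is $z(u)Q^\top e_{j_\epsilon}=f(u)$, and its dimension $r$ is minimal by Proposition 2. □

*Proof of the necessity claim in Remark 6.* If Assumption 3 fails, some nonzero $v=Pa$ satisfies $W(0)^\top v=0$, so $S(0)$ is singular. Equation (6) does not use that assumption, and Jacobi's formula gives $\frac{d}{dt}\det S=2\operatorname{tr}(D-S)\det S$. Thus $S$ stays singular. Because $X$ and $N$ are positive semidefinite, at each time some unit vector $v$ satisfies $Xv=Nv=0$. This vector lies in the column space of $P$, so $\|v^\top(X\Gamma-H)\|=\|v^\top H\|\ge\sigma_r$. □
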